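\documentclass[12pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\calclayout

\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{claim*}{Claim}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\opt}{\mathrm{opt}}

\title{A note on the optimal cost of shifting distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given i.i.d.\ samples $X_1,X_2,\ldots$ from $P$, a simulator for $Q$ is an index $I$ with $X_I \sim Q$, and its cost is $\E[\log I]$.
We show that a race with a deterministic clock is an optimal simulator, and that its cost is at most
$D(Q\|P)+\min\{\|Q-P\|_1,\,0.129\}$.
The best previous excess terms were $1.45\|Q-P\|_1$, due to Yehudayoff, and $1$, due to Li.
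The coefficient of $\|Q-P\|_1$ is now optimal, and $0.129$ cannot be replaced by $0.097$.
We also find the exact minimum cost at every value of the divergence:
it is the expected logarithm of a geometric variable with mean $2^{D(Q\|P)}$.
It follows that the divergence determines the optimal cost to within less than one bit.
\end{abstract}
\maketitle

\section{Introduction}

Turning samples from one distribution into a sample from another is a classical task, going back to rejection sampling~\cite{vN}.
Harsha, Jain, McAllester and Radhakrishnan~\cite{HJMR} asked how many bits are needed to point at the chosen sample.
Much of the later progress relies on the Poisson races of Maddison~\cite{Mad} and of Li and El Gamal~\cite{LEG}.
Our starting point is a recent note of Yehudayoff~\cite{Yeh}, whose terminology we use.

Let $P,Q$ be distributions on a finite set $\cX$, and let $X_1,X_2,\ldots$ be i.i.d.\ from $P$.
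A $P$ to $Q$ \emph{simulator} is a random index $I \in \{1,2,\ldots\}$ such that $X_I \sim Q$.
It may depend on the whole sequence and on additional randomness.
Its \emph{cost} is $\E[\log I]$, and $\opt(P,Q)$ denotes the infimum of the cost over all simulators.
Here $\log$ is in base two and $\ln$ is the natural logarithm.
A simulator can exist only if the divergence $D(Q\|P)=\sum_x Q(x)\log\frac{Q(x)}{P(x)}$ is finite.

The simplest example is conditioning.
Suppose that $Q$ is $P$ conditioned on an event of probability $2^{-d}$, so that $D(Q\|P)=d$.
The first time the event occurs is a simulator.
This time is geometric with mean $2^d$, so its cost is
\[
g(d):=\sum_{k\ge1}(1-2^{-d})^k\log\Big(1+\frac1k\Big).
\]
Our main result says that no pair with divergence $d$ is cheaper than this one, and that no pair is much more expensive.

\begin{theorem*}
Let $P,Q$ be distributions on a finite set with $D:=D(Q\|P)<\infty$.
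Some $P$ to $Q$ simulator $I$ satisfies
\[
\E[\log I]\le D+\min\big\{\|Q-P\|_1,\ 0.129\big\}.
\]
Every $P$ to $Q$ simulator $I$ satisfies
\[
\E[\log I]\ge g(D)\ge\max\big\{(\ln 2)\,D,\ D-\gamma\log e\big\},
\]
where $\gamma$ is Euler's constant, so that $\gamma\log e=0.8327\ldots$
\end{theorem*}

The bound $\opt(P,Q)\le D+O(1)$ was proved in~\cite{HJMR}.
Li and El Gamal~\cite{LEG} obtained the additive constant $1+e^{-1}\log e$.
Li~\cite{Li24}, building on Li and Anantharam~\cite{LA}, lowered it to $1$, which is the best previous constant we know of.
Yehudayoff~\cite{Yeh} proved
\[
\tfrac12\max\{D,\|Q-P\|_1\}\le\opt(P,Q)\le D+1.45\,\|Q-P\|_1 .
\]
The pointwise estimate behind his divergence lower bound also gives $\opt(P,Q)\ge D-\log e$.
More recently, Li~\cite{Li26} and Flamich, Hill, Alajaji and Linder~\cite{FHAL} obtained tight bounds for channel simulation, and Euler's constant appears in~\cite{Li26} as well.
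Those bounds concern a different cost, the entropy of the output given the shared randomness.

The upper bound in the theorem improves both $1.45\|Q-P\|_1$ and the constant $1$.
The coefficient of $\|Q-P\|_1$ cannot be lowered further, even if $D$ is multiplied by an arbitrary constant.
We do not determine the best additive constant, but we show that it lies between $0.097$ and $0.129$.
The Poisson race does not achieve $0.129$, so a different simulator is needed.

The lower bound $g(D)$ is attained for every value of $D$, by the example above.
Its two consequences are tight as $D\to0$ and as $D\to\infty$, respectively.
In particular, the factor $\frac12$ in front of $D$ improves to $\ln 2$, which matches an example in~\cite{Yeh}.
(The factor $\frac12$ in front of $\|Q-P\|_1$ is already tight in that example.)
Together, the two bounds give
\[
D-0.833\le\opt(P,Q)\le D+0.129 .
\]

We end the introduction with an outline of the argument.
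In a Poisson race, sample $i$ arrives at a random time $T_i$, and the winner maximizes $R(X_i)/T_i$, where $R=Q/P$.
The random clock makes the law of the winner easy to compute, but we pay for $i$ and not for $T_i$.
So we let sample $i$ arrive at time $i$, and maximize $w(X_i)/i$ for suitable weights $w$.
By convex duality, this race is optimal.
To bound its cost, we round the clock to powers of two.
The worst weights are then powers of two as well, and the problem reduces to one in three variables.
For the lower bound we go the other way: we attach an independent Poisson clock to an arbitrary simulator, and use the fact that the selected sample cannot beat the winner of a race.

\section{Poisson processes}

We recall a few standard facts; see~\cite{LP}.
Throughout, $0<T_1<T_2<\cdots$ is a rate-$1$ Poisson process independent of the samples, and $\xi$ is an exponential variable with mean one.
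Geometric variables take values in $\{1,2,\ldots\}$.

The sets $\{T_i:X_i=x\}$, for $x\in\cX$, are independent Poisson processes with rates $P(x)$.
Similarly, keeping each point independently with probability $1/r$ gives a process of rate $1/r$.
So if $J$ is geometric with mean $r$ and independent of $(T_i)$, then $T_J$ has the law of $r\xi$.

The time $T_i$ has the gamma distribution with shape $i$.
Shapes add when independent gamma variables are added, and the natural logarithm of a gamma variable with shape $s$ has mean $(\ln\Gamma)'(s)$.
Let $G>0$ be a gamma variable whose shape is chosen uniformly from $(0,1)$, independently of everything else.
Then for every $i\ge1$,
\begin{equation}\label{eq:gamma}
\E\ln(G+T_i)=\int_0^1(\ln\Gamma)'(i+u)\,du=\ln\frac{\Gamma(i+1)}{\Gamma(i)}=\ln i .
\end{equation}

\section{The simulator}

From now on $D=D(Q\|P)<\infty$.
We discard the points with $P(x)=0$, and write $R(x)=Q(x)/P(x)$ and $\cX_+=\{x:Q(x)>0\}$.

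\subsection{A deterministic race}

A \emph{weight} is a function $w:\cX\to[0,\infty)$ that is positive exactly on $\cX_+$.
Define
\[
M_w=\max_{i\ge1}\frac{w(X_i)}{i}
\qquad\text{and}\qquad
\Phi(w)=\E_{Q}\log w-\E\log M_w .
\]
The next lemma is an instance of the duality of semi-discrete optimal transport, as in~\cite{AHA}.
A related duality for selecting from a list of fixed length appears in~\cite{LYV}.

\begin{lemma*}
We have
\begin{equation}\label{eq:dual}
\opt(P,Q)=\max_w\Phi(w).
\end{equation}
If $w$ attains the maximum, then choosing an index that maximizes $w(X_i)/i$, with a suitable random rule for ties, is a simulator of cost $\opt(P,Q)$.
\end{lemma*}

\begin{proof}
For every simulator $I$ and weight $w$, we have $\log I\ge\log w(X_I)-\log M_w$.
Hence $\E[\log I]\ge\Phi(w)$, with equality if $I$ always attains $M_w$.

Let $J_x$ be the first index at which $x$ appears.
Then $\E\log J_x<\infty$ and $M_w=\max_{x\in\cX_+}w(x)/J_x$.
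The function $\Phi$ is continuous and invariant under scaling of $w$.
If $\max w=1$, then
\[
\Phi(w)\le\E_Q\log w+\max_x\E\log J_x ,
\]
which tends to $-\infty$ as $\min_{\cX_+}w\to0$.
So $\Phi$ has a maximizer.

Fix a maximizer $w$, and let $A$ be the random set of $x\in\cX_+$ with $w(x)/J_x=M_w$.
For every $v:\cX\to\R$, the right derivative of $s\mapsto\Phi(w2^{sv})$ at zero is nonpositive.
By bounded convergence, this says that
\[
\E_Q v\le\E\max_{x\in A}v(x).
\]
Consider all randomized rules for picking an element of $A$.
The laws of the picked element form a compact convex set $\mathcal K$, and the right-hand side above equals $\max_{Q'\in\mathcal K}\E_{Q'}v$.
Thus no hyperplane separates $Q$ from $\mathcal K$, and $Q\in\mathcal K$.
Pick $x\in A$ by a rule that gives the law $Q$, and let $I=J_x$.
This is a simulator that always attains $M_w$.
\end{proof}

Since an optimal simulator exists, it suffices to prove the two upper bounds on $\opt(P,Q)$ separately.

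\subsection{Upper bound on cost: the constant}

By Jensen's inequality, every weight satisfies
\[
\E_Q\log w-D=\E_Q\log\frac wR\le\log\E_P w .
\]
So $\opt(P,Q)\le D+0.129$ follows from~\eqref{eq:dual} and the next lemma, with $W_i=w(X_i)$.

\begin{lemma*}
Let $W,W_1,W_2,\ldots$ be i.i.d.\ nonnegative variables that take finitely many values, with $\E W>0$. Then
\[
\log\E W-\E\log\max_{i\ge1}\frac{W_i}{i}\le0.129 .
\]
\end{lemma*}

\begin{proof}
Write $M=\max_iW_i/i$.
Replacing each $W_i$ by $\max\{W_i,\eps\}$ replaces $M$ by $\max\{M,\eps\}$.
By monotone convergence, we may therefore assume that $W>0$.

\medskip\noindent\emph{Rounding the clock.}
Let $n_k=(2^{k+1}+(-1)^k)/3$, so that $n_0,n_1,\ldots$ is the sequence $1,1,3,5,11,\ldots$
Split the positive integers into consecutive blocks of these sizes:
\[
B_0=\{1\},\quad B_1=\{2\},\quad B_2=\{3,4,5\},\quad B_3=\{6,\ldots,10\},\quad\ldots
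\]
The midpoints of $B_{k-1}$ and $B_k$ differ by $(n_{k-1}+n_k)/2=2^{k-1}$, so the average of $B_k$ is $2^k$.
Put $t_i=2^k$ for $i\in B_k$, and let $M^*=\max_iW_i/t_i$.

Let $I$ be uniform among the indices that attain $M^*$.
It is bounded, because $t_I\le W_I/W_1$.
By symmetry, $\Pr[I=i]$ is constant on each block, so concavity gives $\E\log I\le\E\log t_I$.
Hence
\[
\E\log M\ge\E\log\frac{W_I}{I}\ge\E\log\frac{W_I}{t_I}=\E\log M^* .
\]
It is thus enough to bound
\[
\Delta:=\log\E W-\E\log M^* .
\]

\medskip\noindent\emph{Rounding the values.}
Call two values of $W$ equivalent if their ratio is an integer power of two.
Suppose that there are at least two classes, and multiply all values in one class by $2^s$.
Let $s_-<0<s_+$ be the nearest values of $s$ at which this class merges with another one.

For a fixed outcome, $\log M^*=\max\{s+\alpha,\beta\}$, where $\alpha$ comes from the samples in the moving class and $\beta$ from the other samples.
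Since every $t_i$ is a power of two, $s+\alpha\ne\beta$ for $s\in(s_-,s_+)$.
So $\E\log M^*$ is affine on $[s_-,s_+]$.
Also, $\log\E W$ is convex in $s$.
Therefore $\Delta$ is convex in $s$, and moving to one of the two endpoints reduces the number of classes without decreasing $\Delta$.
After repeating this and rescaling, we may assume that $W\in\{1,2,4,\ldots,2^K\}$ for some $K$.

Let $F_k=\Pr[W\le2^k]$, so that $F_k=1$ for $k\ge K$. Define
\[
\mu=1+\sum_{k\ge0}2^k(1-F_k)
\qquad\text{and}\qquad
H_k=\prod_{j\ge0}F_{k+j}^{\,n_j}.
\]
Then $\mu=\E W$ and $H_k=\Pr[M^*\le2^k]$.
As $\log M^*$ is a nonnegative integer,
\begin{equation}\label{eq:Delta}
\Delta=\log\mu-\sum_{k\ge0}(1-H_k).
\end{equation}
The following claim completes the proof.
\end{proof}

\begin{claim*}
For every $(F_0,\ldots,F_{K-1})\in[0,1]^K$, not necessarily monotone, and with $F_k=1$ for $k\ge K$, the expression~\eqref{eq:Delta} is at most $0.129$.
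\end{claim*}

\begin{proof}
We use induction on $K$. For $K=0$ we have $\Delta=0$.
Let $K\ge1$, and let $F$ be a maximizer of $\Delta$ on $[0,1]^K$.
If some $F_k$ is zero then $H_0=0$, so setting $F_0=0$ changes no $H_j$ and does not decrease $\mu$.
Since $\Delta(0,F_1,F_2,\ldots)=\Delta(F_1,F_2,\ldots)$, we are done by induction.
Assume, then, that all the $F_k$ are positive.

Put
\[
\lambda=\frac{\log e}{\mu}
\qquad\text{and}\qquad
\nu_k=2^{-k}\sum_{j=0}^kn_{k-j}H_j .
\]
Then $F_k\,\partial\Delta/\partial F_k=2^k(\nu_k-\lambda F_k)$.
By maximality, for every $k<K$,
\begin{equation}\label{eq:kkt}
\nu_k\ge\lambda F_k,\quad\text{with equality if }F_k<1 .
\end{equation}
The sequence $(n_j)$ is nondecreasing, so $H_0\le H_1\le\cdots$.
Using $n_j-2n_{j-1}=(-1)^j$, we get
\[
2^k(\nu_k-\nu_{k-1})=H_k-H_{k-1}+\cdots+(-1)^kH_0\ge0 .
\]
So $(\nu_k)$ is nondecreasing too.

\medskip\noindent\emph{Step 1: $F_k=1$ for all $k\ge3$.}
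Suppose that $F_k<1$ for some $3\le k<K$.
By~\eqref{eq:kkt},
\[
\lambda\le H_0/F_0\le F_1F_2^3H_3 .
\]
The definition of $\nu$ gives $8\nu_3=4\nu_2+4\nu_1+H_3$.
By~\eqref{eq:kkt} and the AM--GM inequality,
\[
\frac{8\nu_3}{\lambda}\ge4F_2+4F_1+\frac1{F_1F_2^3}\ge4F_2+\frac{4}{F_2^{3/2}}\ge4F_2+\frac4{F_2}\ge8 .
\]
Thus $\lambda F_k=\nu_k\ge\nu_3\ge\lambda$, a contradiction.

Writing $(a,b,c)=(F_0,F_1,F_2)$, we are left with
\[
\Delta=\log\mu+abc^3+bc+c-3,
\qquad
\mu=8-a-2b-4c .
\]

\medskip\noindent\emph{Step 2: $c=1$.}
Suppose that $c<1$.
By~\eqref{eq:kkt} and the monotonicity of $\nu$, we have $a,b\le c$.
So $(a,b,c)$ is an interior maximum, and
\[
bc^3=\lambda,\qquad ac^3+c=2\lambda,\qquad3abc^2+b+1=4\lambda .
\]
The first two equations give $a=2b-c^{-2}$.
The third then becomes
\[
6b^2c^2-4bc^3=2b-1 .
\]
Its left-hand side decreases in $c$ on $[b,1]$, so $6b^2-4b\le2b-1$.
Hence $b\le(3+\sqrt3)/6<0.79$.

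With $\kappa=\lambda/\mu$, the Hessian of $\Delta$ in the variables $(a,c)$ is
\[
\begin{pmatrix}-\kappa&3bc^2-4\kappa\\3bc^2-4\kappa&6abc-16\kappa\end{pmatrix}.
\]
Its determinant, $6\kappa bc(4c-a)-9b^2c^4$, is nonnegative at a maximum.
Since $\kappa=bc^3/\mu$, this says that $2(4c-a)\ge3\mu$, that is, $20c+a+6b\ge24$.
As $a\le2b-1$, we get $20c+8b\ge25$.
It follows that
\[
(b,c)\in[0.625,\,0.79]\times[0.93,\,1].
\]
On the other hand,
\[
\log e=\lambda\mu=bc+4bc^3(2-b-c).
\]
The right-hand side is concave in each variable separately on this rectangle, because its second derivatives in $b$ and in $c$ are $-8c^3$ and $24bc(2-b-2c)$.
So its minimum is at a corner.
The four corner values are $1.476\ldots$, $1.5625$, $1.446\ldots$ and $1.4536$.
All of them exceed $\log e=1.442\ldots$, a contradiction.

\medskip\noindent\emph{Step 3: two variables.}
Now $\mu=4-a-2b\in[1,4]$, and $ab+b=b(5-\mu-2b)\le(5-\mu)^2/8$.
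Therefore
\[
\Delta\le h(\mu):=\log\mu+\frac{(5-\mu)^2}{8}-2 .
\]
The derivative $h'(\mu)$ has the sign of $\mu^2-5\mu+4\log e$.
So the maximum of $h$ on $[1,4]$ is attained at $4$ or at the smaller root
\[
\mu_0=\frac{5-\sqrt{25-16\log e}}2=1.8077\ldots
\]
Finally, $h(4)=0.125$ and $h(\mu_0)<0.1281$.
\end{proof}

\subsection{Upper bound on cost: total variation}

To show that $\opt(P,Q)\le D+\|Q-P\|_1$, we may use any simulator.
We use the Poisson race, in which $I$ minimizes $T_i/R(X_i)$.
The analysis starts as in~\cite{Yeh}.
The gain comes from using the conditional law of $I$, found in~\cite{LA}, in place of its conditional mean.

We recall that law.
The points $T_i/R(X_i)$ with mark $x$ form a Poisson process of rate $Q(x)$.
So $X_I\sim Q$, and the winning value $S=T_I/R(X_I)$ is exponential with mean one and independent of $X_I$.
Given $X_I=x$ and $S=s$, the other times $T_i$ with mark $y$ form a Poisson process of rate $P(y)$ on $(sR(y),\infty)$, independently for different $y$.
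Hence $I-1$ is Poisson with mean $s\sum_yP(y)(R(x)-R(y))_+$.
Averaging over $s$ shows that, given $X_I=x$, the index $I$ is geometric with mean
\begin{equation}\label{eq:mean}
1+\sum_yP(y)(R(x)-R(y))_+=R(x)+N(x),
\end{equation}
where $N(x):=\sum_yP(y)(R(y)-R(x))_+$.
The identity~\eqref{eq:mean} holds for all $x\in\cX$, so $R+N\ge1$ everywhere.

Let $\theta=1-\ln2$, and note that $\theta<\frac12<\ln 2$.
If $J$ is geometric with mean $r$ and $q=1-1/r$, then
\[
\E\ln J=\sum_{k\ge1}q^k\ln\Big(1+\frac1k\Big)\le\sum_{k\ge1}\frac{q^k}k-\theta q=\ln r-\theta\Big(1-\frac1r\Big).
\]
Apply this with $r=R(x)+N(x)$ and average over $x\sim Q$.
Since $\E_PR=1$,
\[
\E\ln I\le\E_P\Big[R\ln(R+N)-\frac{\theta N}{R+N}\Big].
\]
For $u\ge0$ we have $u-\ln(1+u)=\int_0^u\frac{t}{1+t}\,dt\ge\frac{u^2}{2(1+u)}$.
Taking $u=N/R$ gives
\[
R\ln(R+N)\le R\ln R+N-\frac{\theta N^2}{R+N},
\]
which also holds when $R=0$.
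Consequently,
\begin{align*}
\E\ln I-D\ln2
&\le\E_P\Big[N-\theta N\,\frac{N+1}{R+N}\Big]\\
&=\E_P\Big[N\ln2+\theta N\,\frac{R-1}{R+N}\Big]\\
&\le(\ln2)\E_PN+\theta\,\E_P[N(R-1)_+].
\end{align*}

Let $\delta=\frac12\|Q-P\|_1=\E_P(R-1)_+=\E_P(1-R)_+$.
If $R(x)\ge1$ then $N(x)\le\delta$, so $\E_P[N(R-1)_+]\le\delta^2$.
For all $u,v\ge0$,
\[
(v-u)_+\le(v-1)_++(1-u)_+\min\{v,1\}.
\]
Taking $u=R(x)$ and $v=R(y)$ for independent $x,y\sim P$ gives $\E_PN\le\delta+\delta(1-\delta)$.
We conclude that
\[
\E\ln I-D\ln2\le(2\delta-\delta^2)\ln2+\theta\delta^2\le2\delta\ln2 .
\]
That is, $\E[\log I]\le D+\|Q-P\|_1$.

\begin{remark}
The Poisson race does not achieve the constant $0.129$.
For $P=(\frac45,\frac15)$ and $Q=(\frac35,\frac25)$, the two means in~\eqref{eq:mean} are $1$ and $2$.
The cost is $\frac25g(1)=0.293\ldots$, while $D=0.150\ldots$
\end{remark}

\section{Lower bounds}

\subsection{Tightness of the upper bound}

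Both examples are on three points, and use~\eqref{eq:dual} with the weight $w=(1,2,4)$.

For the total variation term, take a small $\eps>0$ and let
\[
P=(\eps^2,\ 1-2\eps^2,\ \eps^2),\qquad Q=(\eps^2-\eps^3,\ 1-2\eps^2,\ \eps^2+\eps^3).
\]
Then $D=O(\eps^4)$ and $\|Q-P\|_1=2\eps^3=\E_Q\log w-\E_P\log w$.
We have $M_w=w(X_1)$ unless $w(X_1)=1$ and one of $w(X_2),w(X_3)$ is $4$.
This event has probability at most $2\eps^4$, and on it $M_w\le2$.
Hence
\[
\opt(P,Q)\ge2\eps^3-2\eps^4 .
\]
So no bound of the form $C\cdot D+c\,\|Q-P\|_1$ with $c<1$ holds for all $P,Q$.

For the constant term, let $P=(\frac12,\frac38,\frac18)$ and $Q=(\frac27,\frac37,\frac27)$.
Here $w=\frac74R$, so $\E_Q\log w=D+\log\frac74$.
The variable $M_w$ takes the values $4,2,\frac43,1$ with probabilities $\frac18,\frac7{16},\frac7{128},\frac{49}{128}$.
Hence
\[
\opt(P,Q)-D\ge\log\frac74-\frac{11}{16}-\frac7{128}\log\frac43=0.0971\ldots
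\]

\subsection{Divergence bound}

Let $I$ be any $P$ to $Q$ simulator, and let $r=2^D$.
Take the Poisson process $(T_i)$ to be independent of $(I,X_1,X_2,\ldots)$.

\begin{lemma*}
For every $a>0$,
\[
\E\ln(a+T_I/r)\ge\E\ln(a+\xi).
\]
\end{lemma*}

\begin{proof}
Let $w$ be a weight, to be chosen below, and let
\[
Z=\min_{i:\,X_i\in\cX_+}\frac{a+T_i/r}{w(X_i)}.
\]
Since $X_I\sim Q$,
\begin{equation}\label{eq:Z}
\E\ln(a+T_I/r)\ge\E_Q\ln w+\E\ln Z .
\end{equation}
The points $T_i/r$ with mark $x$ have rate $rP(x)$.
So $\Pr[Z>z]=e^{-m(z)}$ and $\Pr[a+\xi>z]=e^{-m_0(z)}$, where
\[
m(z)=\sum_{x\in\cX_+}rP(x)\,(zw(x)-a)_+
\qquad\text{and}\qquad
m_0(z)=(z-a)_+ .
\]
For $u>0$, define
\[
L(u)=\int_0^\infty e^{-m_0(z)}(zu-a)_+\,\frac{dz}z .
\]
By convexity, $e^{-m}-e^{-m_0}\ge e^{-m_0}(m_0-m)$. Therefore
\begin{equation}\label{eq:tangent}
\begin{aligned}
\E\ln Z-\E\ln(a+\xi)
&=\int_0^\infty\big(e^{-m(z)}-e^{-m_0(z)}\big)\frac{dz}z\\
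&\ge L(1)-\sum_{x\in\cX_+}rP(x)L(w(x)).
\end{aligned}
\end{equation}

To choose $w$, consider
\[
\rho(u):=uL'(u)=u\int_{a/u}^\infty e^{-m_0(z)}\,dz=
\begin{cases}
ue^{a-a/u}&\text{if }u\le1,\\
(a+1)u-a&\text{if }u\ge1.
\end{cases}
\]
This is an increasing bijection of $(0,\infty)$ with $\rho(1)=1$.
Define $w$ on $\cX_+$ by $\rho(w(x))=R(x)/r$.
Then $rP(x)=Q(x)/\rho(w(x))$, so~\eqref{eq:Z} and~\eqref{eq:tangent} give
\begin{equation}\label{eq:pointwise}
\E\ln(a+T_I/r)-\E\ln(a+\xi)\ge L(1)+\E_Q\Big[\ln w-\frac{L(w)}{\rho(w)}\Big].
\end{equation}

We claim that the expression in brackets is a convex function of $\ln\rho(w)$.
The derivative of $y\mapsto\ln\rho(e^y)$ is
\[
1+ae^{-y}\quad\text{for }y\le0,
\qquad\qquad
\frac{a+1}{a+1-ae^{-y}}\quad\text{for }y\ge0 .
\]
It is positive, continuous and decreasing.
So this map is an increasing concave bijection of $\R$, and its inverse $\phi$ is convex.
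Integrating by parts, and then substituting $t=\rho(v)/\rho(u)$, we get
\[
\ln u-\frac{L(u)}{\rho(u)}
=\frac1{\rho(u)}\int_0^u\rho'(v)\ln v\,dv
=\Theta(\ln\rho(u)),
\]
where $\Theta(y):=\int_0^1\phi(y+\ln t)\,dt$.
The function $\Theta$ is convex, as claimed, and taking $u=1$ shows that $\Theta(0)=-L(1)$.

By the choice of $r$, we have $\E_Q\ln\rho(w)=\E_Q\ln R-\ln r=0$.
By Jensen's inequality, the right-hand side of~\eqref{eq:pointwise} is at least $L(1)+\Theta(0)=0$.
\end{proof}

Now let $G$ be as in~\eqref{eq:gamma}, and let $J$ be an independent geometric variable with mean $r$.
Condition on $G$, apply the lemma with $a=G/r$, and recall that $r\xi$ has the law of $T_J$.
Using~\eqref{eq:gamma} at both ends,
\[
\E\ln I=\E\ln(G+T_I)\ge\E\ln(G+T_J)=\E\ln J .
\]
(Fubini's theorem applies because $\ln(G+T_i)\ge\ln T_1$, which is integrable.)
This proves that
\[
\E[\log I]\ge g(D).
\]

It remains to estimate $g$.
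With $q=1-2^{-d}$, we have $\sum_{k\ge1}q^k/k=d\ln2$.
Since $\log(1+1/k)\ge1/k$, with equality at $k=1$, it follows that $g(d)\ge d\ln2$ and that $g(d)/d\to\ln2$ as $d\to0$.
Moreover,
\[
d-g(d)=(\log e)\sum_{k\ge1}q^k\Big(\frac1k-\ln\Big(1+\frac1k\Big)\Big),
\]
which increases to $\gamma\log e$ as $d\to\infty$.
This completes the proof of the theorem.

\end{document}
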